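# Two Scattering Layers with a Generic Wavelet Phase Determine All Moments of a Process with Exponentially Decaying Dependence, up to Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a Schwartz wavelet on the line whose Fourier transform is nonzero at two frequencies an octave apart. Give this transform a generic phase, without changing its modulus. Consider centered stationary processes with moments of all orders, positive long-run variance and exponentially decaying dependence. We prove that two such processes with the same first and second order scattering coefficients at all large dyadic scales have the same correlation functions of every order, up to a global change of sign. When their moment problem is determinate, they have the same law up to sign. Exponential decay can be relaxed to a regular rate $e^{-\gamma}$ with $\int_1^\infty\gamma(t)t^{-2}dt=\infty$. For band-limited wavelets this condition is sharp: when it fails, the coefficients of all orders at all scales do not suffice.

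## 1 Introduction

Turbulent velocities, asset prices and sound textures are far from Gaussian. Their power spectrum says little about their intermittency, and their correlation function of order $n$ depends on $n-1$ continuous variables. Scattering coefficients [13] replace these functions by a discrete family of expectations, computed by alternating wavelet convolutions and moduli.

Applications mostly retain the first two orders. Bruna, Mallat, Bacry and Muzy [4] sought to explain why so little is needed, by analyzing these coefficients for fractional Brownian motions, Lévy processes and multifractal cascades. The underlying question is whether the coefficients characterize the process. It is recorded as open in [3] for point processes, even with all orders available. Limit theorems for scattering transforms are proved in [4, 11, 12], and parameters of generalized Poisson processes are recovered in [16]. Energy decay is studied in [18], and general filters in [5]. The uniqueness theorem of [14] uses the whole modulus of a wavelet transform, rather than its averages.

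This paper proves that two orders suffice for weakly dependent processes, if the phase of the wavelet is generic. We assume moments of all orders, a positive long-run variance, and dependence that decays exponentially, or more generally at a quasi-analytic rate. All correlation functions are then determined up to a change of sign of the process. So is the law, when the moments determine it.

Only large scales are used. Beyond the integral scale, scattering coefficients approach those of a Gaussian white noise [4], and appear to have lost all information on intermittency. We show that this information remains in the corrections to the limit. Two successive Edgeworth expansions relate these corrections to the Taylor coefficients of the polyspectra at the origin. The main step proves that the resulting equations are injective, by means of phases which split the wavelet into distant echoes.

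The result is a uniqueness theorem in dimension one. It gives no stability estimate and does not certify any particular phase. It does not cover processes with infinite moments, such as log-normal cascades.

Section 2 states the theorems. Section 3 computes the large scale expansions, and Section 4 proves injectivity. Section 5 treats multifractal cascades and proves that the dependence condition is sharp. Two technical lemmas are proved in the appendices.

**Notations:** We write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Joint cumulants are denoted by $\mathrm{Cum}$, and $\xi$ is a Gaussian white noise. A quantity is $O(N^{-\infty})$ if it is $O(N^{-A})$ for every $A$. For $\omega\in\mathbb R^n$ and $B\subset\{1,\dots,n\}$, we set $\omega_B=(\omega_i)_{i\in B}$ and $\omega(B)=\sum_{i\in B}\omega_i$. The hyperplane $H_n=\{\sum_i\omega_i=0\}$ carries the measure $\delta(\sum_i\omega_i)\,d\omega$.

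## 2 Scattering Transform of Weakly Dependent Processes

Section 2.1 defines the processes and Section 2.2 the wavelets. Section 2.3 gives the main results.

### 2.1 Weak Dependence

A process is a real stationary random tempered distribution $X$. This includes random measures and white noises. For a fixed integer $r_0$, which may depend on $X$, put
$$[X]=\sup\{|X(g)|:\ g\in C_c^\infty(-1,1),\ \|g\|_{C^{r_0}}\le1\}.$$
A process is $m$-dependent if its restrictions to $(-\infty,t)$ and $(t+m,\infty)$ are independent.

**Definition 2.1** *A process $X$ is weakly dependent if $[X]$ has moments of all orders and there are $m$-dependent processes $X^m$, jointly stationary with $X$, such that*
$$\forall p<\infty,\qquad \varepsilon_p(m):=\big\|[X-X^m]\big\|_{L^p}=O(m^{-\infty}).$$

Let $g_i$ be supported in $(k_i-1,k_i+1)$ for $1\le i\le n$, and put $m=\lfloor\mathrm{diam}\{k_i\}/n\rfloor-2$. If $m\geq1$, the variables $X^m(g_i)$ split into two independent groups, so their cumulant vanishes. Hence
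$$|\mathrm{Cum}(X(g_1),\dots,X(g_n))|\le C\,\varepsilon_n(m)\prod_i\|g_i\|_{C^{r_0}}.\tag{1}$$
The cumulant is thus a rapidly decreasing distribution of the time differences. Its Fourier transform, the *polyspectrum* $P_n$, is smooth and symmetric, and each of its derivatives has polynomial growth. For $n\ge2$ we normalize it by
$$\frac1{n!}\mathrm{Cum}(X(g_1),\dots,X(g_n))=\int_{H_n}P_n(\omega)\prod_i\hat g_i(\omega_i)\,d\omega .\tag{2}$$
The long-run variance $\sigma^2=4\pi P_2(0)$ is the integral of the autocovariance. We denote by $\mathcal W$ the class of centered weakly dependent processes with $\sigma>0$.

A *rate* is a continuous nondecreasing function $\gamma\ge0$ on $[0,\infty)$ such that $\gamma(e^s)$ is convex in $s$ and $\gamma(t)/\log t\to\infty$. We write $X\in\mathcal W_\gamma$ if $X\in\mathcal W$ and, for each $p$, there is $c>0$ with
$$\varepsilon_p(m)\le c^{-1}e^{-c\gamma(cm)}.$$
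Exponential decay corresponds to $\gamma(t)=t$. An element of $\mathcal W$ with a finite range of dependence belongs to every $\mathcal W_\gamma$.

### 2.2 Scattering Coefficients and Wavelet Phases

Let $\psi$ be a real or complex Schwartz function with $\int\psi=0$. Put $\Omega=\{\omega:\hat\psi(\omega)\ne0\text{ or }\hat\psi(-\omega)\ne0\}$. We assume that
$$\omega_0\in\Omega\quad\text{and}\quad2\omega_0\in\Omega\qquad\text{for some }\omega_0.\tag{3}$$
Morlet wavelets, and real or analytic smooth Meyer wavelets, satisfy this condition.

Let $\Theta$ be the space of real odd Schwartz functions. For $\theta\in\Theta$, define the wavelet $\varphi=\psi^\theta$ by
$$\hat\varphi=e^{-i\theta}\,\hat\psi .$$
This operation preserves analyticity, vanishing moments and the Littlewood–Paley identity. With $\varphi_j(t)=2^{-j}\varphi(2^{-j}t)$, the first and second order scattering coefficients are
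$$SX(j_1)=\mathbf E\,|X\star\varphi_{j_1}|,\qquad SX(j_1,j_2)=\mathbf E\,\big||X\star\varphi_{j_1}|\star\varphi_{j_2}\big| .$$
Higher orders are defined by iteration. None of them depends on the mean of $X$.

We call $\mathcal G\subset\Theta$ *generic* if it is a countable intersection of sets $\{\Delta\neq0\}$, where each $\Delta:\Theta\to\mathbb C$ is continuous, not identically zero, and real analytic on every finite-dimensional affine subspace.

**Proposition 2.2** *A generic set is a dense $G_\delta$. It almost surely contains any almost surely convergent series $\sum_nz_ne_n$, where the $e_n$ have dense span in $\Theta$ and the $z_n$ are independent real variables with densities.*

*Proof:* The set $\{\Delta\ne0\}$ is open. It is dense, by analyticity on the lines through one of its points. Baire's theorem gives the first claim.

By continuity, for every $\theta$ there is an $n$ such that $\Delta$ is not identically zero on $\theta+\mathrm{span}(e_1,\dots,e_n)$. For the random series, this event depends only on $z_{n+1},z_{n+2},\dots$. On this event, conditionally on these variables, $\Delta=0$ has probability zero. We conclude by summing over $n$. $\square$

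### 2.3 Uniqueness from Two Layers

**Theorem 2.3** *For every Schwartz wavelet $\psi$ satisfying (3), there is a generic set $\mathcal G\subset\Theta$ with the following property. Let $\theta\in\mathcal G$, and let $X,X'\in\mathcal W$ satisfy, for some $j_0$,*
$$SX(j_1)=SX'(j_1),\qquad SX(j_1,j_2)=SX'(j_1,j_2)\qquad\text{for all }j_2>j_1\ge j_0.\tag{4}$$
*After replacing $X'$ by $-X'$ if necessary, the following hold.*

*(i) The polyspectra of $X$ and $X'$ of every order have the same Taylor series at the origin.*

*(ii) If $X,X'\in\mathcal W_\gamma$ for a rate satisfying*
$$\int_1^\infty\frac{\gamma(t)}{t^2}\,dt=\infty,\tag{5}$$
*then $X$ and $X'$ have the same moments of all orders. If moreover the law of $X(g)$ is determined by its moments for every real $g\in C_c^\infty$, then $X$ and $X'$ have the same law.*

One set $\mathcal G$ serves all pairs of processes, and it contains arbitrarily small phases. Some restriction on the phase is necessary. If $\hat\varphi$ is real, then $X(t)$ and $X(-t)$ have the same scattering coefficients, although their laws differ for a shot noise with an asymmetric positive pulse.

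The next theorem shows that (5) is the exact threshold for band-limited wavelets, whatever the depth.

**Theorem 2.4** *Suppose that $\hat\psi$ has compact support in $\mathbb R\setminus\{0\}$, and that the rate $\gamma$ violates (5). There are $X_+,X_-\in\mathcal W_\gamma$, with exponential moments and different fourth order cumulants, whose scattering coefficients agree at all orders and all scales, for every $\theta\in\Theta$.*

## 3 Scattering Beyond the Integral Scale

Section 3.1 expands the joint moments of a wavelet modulus around their Gaussian limit. Section 3.2 describes the corrections to its cumulants. Section 3.3 applies the expansion a second time, and derives linear equations from (4).

### 3.1 Expansion of Modulus Moments

A *local polynomial* of degree $n\geq2$ is a functional
$$V(g)=\int_{H_n}q(\omega)\prod_i\hat g(\omega_i)\,d\omega,$$
where $q$ is a symmetric polynomial on $H_n$. If $q$ is homogeneous of degree $d$, the *weight* of $V$ is $w=n/2-1+d$. For $w>0$, let $\mathcal V_w$ be the finite-dimensional complex space spanned by the local polynomials of weight $w$. Their degrees are even if $w$ is an integer. Otherwise they are odd and at least three.

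For $X\in\mathcal W$, put $X_N(g)=\sigma^{-1}N^{-1/2}X(g(\cdot/N))$. By (2), its cumulant of order $n$ satisfies
$$\frac1{n!}\mathrm{Cum}_n(X_N(g))=\sigma^{-n}N^{1-n/2}\int_{H_n}P_n(\omega/N)\prod_i\hat g(\omega_i)\,d\omega.\tag{6}$$
In particular, each $L^p$ norm of $X_N(g)$ is bounded by a Sobolev norm of $g$, uniformly in $N\geq1$. Taylor expansion of (6) defines $V_w\in\mathcal V_w$ and polynomials $Q_w$ through the formal series
$$\log\mathbf E\,e^{X_N(g)}\sim\tfrac12\|g\|_2^2+\sum_{w>0}N^{-w}V_w(g),\qquad \exp\Big(\sum_{w>0}N^{-w}V_w\Big)=\sum_{w\ge0}N^{-w}Q_w.\tag{7}$$

For $u\in\mathbb C^a$ and $t\in\mathbb R^a$, let
$$g_{u,t}=\sum_{i=1}^a\mathrm{Re}\big(\bar u_i\,\varphi(t_i-\cdot)\big).$$
The following lemma is proved in Appendix A. Unlike the classical expansions for dependent sums [6], it requires no Cramér condition.

**Lemma 3.1** *Let $X\in\mathcal W$ and $A,A'>0$. For every sufficiently large $w_0$, uniformly over $g=g_{u,t}$ with $t\in\mathbb R^a$ and $|u_i|\le N^{A'}$,*
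$$\mathbf E\,e^{iX_N(g)}=e^{-\|g\|_2^2/2}\sum_{w\le w_0}N^{-w}Q_w(ig)+O(N^{-A}).$$

For a square integrable functional $F$ of $\xi$, define its Wiener kernels by
$$\mathbf E\,F(\xi+f)=\sum_n\frac1{n!}\langle k_n(F),f^{\otimes n}\rangle .$$
They satisfy $\|k_n(F)\|_2\le\sqrt{n!}\,\|F\|_{L^2}$. We apply this definition to
$$F_t(\xi)=\prod_{i=1}^a|\xi\star\varphi(t_i)|.$$
A product of local polynomials has the form $Q(g)=\int_Hq\prod_i\hat g(\omega_i)$, where $H\subset\mathbb R^n$ is a product of hyperplanes. We put
$$\mathbf E_QF_t=\int_Hq\;\widehat{k_n(F_t)}\,d\omega,$$
and extend this linearly in $Q$, with $\mathbf E_1=\mathbf E$.

**Proposition 3.2** *The kernels $k_n(F_t)$ are Schwartz functions, whose seminorms grow at most polynomially in $t$. For $X\in\mathcal W$ and every integer $A\ge1$, uniformly in $t$,*
$$\mathbf E\,F_t(X_N)=\sum_{w=0}^{A-1}N^{-w}\,\mathbf E_{Q_w}F_t+O(N^{-A}),\tag{8}$$
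*where the sum is over integer weights.*

*Proof:* We use the classical representation
$$|z|=\int_{\mathbb C}\big(1-\cos\mathrm{Re}(\bar uz)\big)\,\nu(du),\qquad\nu(du)=\frac{du}{2\pi|u|^3}.\tag{9}$$
For $e\in\{-1,0,1\}^a$, write $eu=(e_iu_i)_i$ and $|e|=\sum_i|e_i|$. Expanding the cosines gives
$$k_n(F_t)=\int\sum_e\big(-\tfrac12\big)^{|e|}\,(ig_{eu,t})^{\otimes n}\,e^{-\|g_{eu,t}\|_2^2/2}\;\nu^{\otimes a}(du).\tag{10}$$
The same formula gives $\mathbf E_QF_t$, with $Q(ig)$ in place of $(ig)^{\otimes n}$.

Let us justify convergence. Apply the inequality $\|g\|_{H^s}\le\|g\|_2^{1-\delta}\|g\|_{H^{s/\delta}}^\delta$ with $\delta$ small. It shows that any fixed product of Sobolev norms of $g_{u,t}$, multiplied by $e^{-\|g_{u,t}\|_2^2/2}$, is $O((1+|u|)^{1/2})$ uniformly in $t$. This bounds $Q(ig_{u,t})e^{-\|g_{u,t}\|_2^2/2}$ and its derivatives in $u$.

The sum over $e$ is a second difference in each $u_i$. The integrand for $\mathbf E_QF_t$ is therefore bounded by
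$$C\prod_i\min(|u_i|^2,|u_i|^{1/2}),$$
which is integrable. The same argument with Hermite–Sobolev norms proves convergence of (10) in the Schwartz space, with polynomial bounds in $t$.

Now restrict each integral (9) to $R^{-1}\le|u_i|\le R$, with $R=N^{2A}$. This changes $|z|$ by $O((1+|z|^2)/R)$, and hence $\mathbf EF_t(X_N)$ by $O(R^{-1})$. It changes each $\mathbf E_{Q_w}F_t$ by $O(R^{-1/2})$. The restricted measure has mass $O(R^a)$, so we may integrate Lemma 3.1, applied with error $N^{-A}R^{-a}$.

The terms with $w\ge A$ are $O(N^{-A})$. Those of non-integer weight vanish, because $F_t$ is even and $Q_w$ is then odd. $\square$

### 3.2 Cumulants of the Modulus

Let $Y=|\xi\star\varphi|$. Its law does not depend on $\theta$, since a real all-pass filter preserves white noise. For a weakly dependent random function $Z$ and $a\ge2$, define
$$J_{a,\alpha}(Z)=\int t^\alpha\,\mathrm{Cum}\big(Z(0),Z(t_2),\dots,Z(t_a)\big)\,dt_2\cdots dt_a .$$
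We call $|\alpha|$ the *degree* of this integral, and write $J_k=J_{2,k}$. Thus $J_0$ is the long-run variance.

We have $J_0(Y)>0$. Indeed, the covariance of $Y$ is continuous and positive at zero. It is nonnegative by (9) and the identity
$$\mathrm{Cov}(\cos\xi(g),\cos\xi(g'))=e^{-(\|g\|_2^2+\|g'\|_2^2)/2}\big(\cosh\langle g,g'\rangle-1\big).$$

A cumulant of $Y$ is a polynomial in the moments $\mathbf EF_t$. Replace each moment by $\mathbf EF_t+\tau\mathbf E_QF_t$ and differentiate at $\tau=0$. We denote the result by $\delta_Q\mathrm{Cum}$, and its integral against $t^\alpha$ by $\delta_QJ_{a,\alpha}$.

We need these variations when $Q$ is *admissible*. This means that $Q$ is a sum of *components* $\int_Hq\prod_i\hat g(\omega_i)$, each of which is either an even local polynomial or a product of two odd ones. Thus $H=H_n$ or $H=H_{n_1}\times H_{n_2}$. The index sets of these hyperplanes are the *factors* of the component.

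From now on, $B$ ranges over the nonempty proper subsets of $\{1,\dots,n\}$ of even size. Let $H_B=\{\omega\in H:\omega(B)=0\}$, with the measure induced by $\delta(\omega(B))$. Let $\partial_B$ be the derivative along a fixed vector $v\in H$ with $v(B)=1$. Finally, put
$$e_\theta(\omega)=e^{i\sum_i\theta(\omega_i)},\qquad U_B(\omega)=\rho_{|B|}(\omega_B)\,\rho_{n-|B|}(\omega_{B^c}),$$
where $\rho_n$ is the Fourier transform of $k_n(|\xi\star\psi(0)|)$.

**Lemma 3.3** *For an admissible component $Q$, the function $\delta_Q\mathrm{Cum}$ decays rapidly in the time differences. Moreover, $\delta_QJ_{a,\alpha}$ is a finite sum of terms*
$$\int_HqKe_\theta\qquad\text{and}\qquad\int_{H'}D(qKe_\theta).\tag{11}$$
*Here $K$ is a Schwartz function, $H'$ is a subspace of some $H_B$, and $D$ is a differential operator on $H$ with constant coefficients and order at most $|\alpha|$. None of them depends on $\theta$. For $\delta_QJ_k$, the terms of the second kind add up to*
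$$2\pi(-i)^k\sum_B\int_{H_B}\partial_B^k(q\,U_B\,e_\theta).\tag{12}$$

*Proof:* Define kernels $\kappa_{a,n}$ by
$$\mathrm{Cum}\big(|(\xi+f)\star\psi(t_i)|:\,i\le a\big)=\sum_n\frac1{n!}\langle\kappa_{a,n}(t;\cdot),f^{\otimes n}\rangle .$$
They are finite sums of symmetrized tensor products of the kernels (10), and vanish for odd $n$. For $t_1=0$, their Schwartz seminorms grow at most polynomially in $t$.

Their $L^2$ norms are $O(|t|^{-\infty})$. To see this, truncate $\psi$ at half the largest gap between the $t_i$. The cumulant then vanishes for every $f$, while the kernels change by $O(|t|^{-\infty})$ in $L^2$. By interpolation, all their Schwartz seminorms are $O(|t|^{-\infty})$.

By (10), replacing $\psi$ by $\psi^\theta$ multiplies the Fourier transform of each kernel by $e_\theta$.

Let $G(f)=\log\mathbf E\exp\sum_ix_i|(\xi+f)\star\varphi(t_i)|$, as a formal series in $x$. Its variation $\delta_Q$ at $f=0$ pairs $q$ with the $n$-th derivative of $\exp(G(f)-G(0))$ at $0$. The coefficient of $x_1\cdots x_a$ is
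$$\delta_Q\mathrm{Cum}(t)=\sum\int_Hq\,e_\theta\prod_{l=1}^b\hat\kappa_{|C_l|,|B_l|}(t_{C_l};\omega_{B_l})\,d\omega.\tag{13}$$
The sum is over collections of pairs $(C_l,B_l)$ of nonempty sets. The $C_l$ partition $\{1,\dots,a\}$, and the $B_l$ partition $\{1,\dots,n\}$ into even sets. We label them so that $1\in C_1$.

Let $\tau_l$ be the time with the smallest index in $C_l$, so that $\tau_1=0$. Translation gives
$$\hat\kappa(t_{C_l};\omega_{B_l})=e^{-i\tau_l\omega(B_l)}\,\hat\kappa(t_{C_l}-\tau_l;\omega_{B_l}).$$
The forms $\omega(B_2),\dots,\omega(B_b)$ are linearly independent on $H$. Indeed, if $\sum_lc_l\omega(B_l)$ vanishes on $H$, then $\sum_lc_l\mathbf 1_{B_l}$ is constant on each factor. When there are two odd factors, some even block meets both. So all the $c_l$ are equal.

Each term of (13) is therefore the Fourier transform, in $(\tau_2,\dots,\tau_b)$, of a Schwartz function. Its seminorms decay rapidly in the time differences within the $C_l$. This proves the decay.

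Multiply by $t^\alpha$ and integrate first over these differences, then over the $\tau_l$. Fourier inversion gives (11), with the first kind for $b=1$ and $H'=\bigcap_lH_{B_l}$ for $b\ge2$. The case $a=b=2$ gives (12). $\square$

### 3.3 Equations from Second Order Coefficients

Put $Y_N=|X_N\star\varphi|$ with $N=2^{j_1}$. A change of variables gives
$$SX(j_1)=\sigma N^{-1/2}\,\mathbf EY_N,\qquad SX(j_1,j_1+l)=\sigma N^{-1/2}\,\mathbf E|Y_N\star\varphi_l|.\tag{14}$$

The process $Y_N$ is weakly dependent, uniformly in $N\ge2$. To see this, replace $X$ by $X^{\lfloor mN/2\rfloor}$ and cut $\varphi$ off smoothly so that it is supported in $[-m/4,m/4]$. The result is $m$-dependent. At each time it differs from $Y_N$ in $L^p$ by
$$O(m^{-\infty})+O\big(N^{1/2}\varepsilon_p(\lfloor mN/2\rfloor)\big)=O(m^{-\infty}).$$

If $Z$ is weakly dependent and $J_0(Z)>0$, we may apply (8) with $a=1$ to $Z-\mathbf EZ$. This gives an asymptotic expansion
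$$2^{l/2}\,\mathbf E|Z\star\varphi_l|\sim\sum_{k\ge0}2^{-lk}\,C_k(\theta;J(Z)),\qquad l\to\infty.\tag{15}$$
The Taylor coefficients of the polyspectra of $Z$ are constant multiples of the $J_{a,\alpha}(Z)$. So $C_k$ is a polynomial in $J_0^{\pm1/2}$ and in the $J_{a,\alpha}$ with $a/2-1+|\alpha|\le k$. Its coefficients are sums of integrals $\int_Hq\rho_ne_\theta$, and are bounded uniformly in $\theta$.

For even $k\ge2$, counting weights gives
$$C_k=c_k\,J_0^{-1/2}J_k+\big(\text{terms involving only }J_{a,\alpha}\text{ of degree}\le k-1\big).\tag{16}$$
The constant $c_k$ is nonzero and independent of $\theta$. Indeed, for $V(g)=\int\omega^k\hat g(\omega)\hat g(-\omega)\,d\omega$, formula (10) yields
$$\mathbf E_VY(0)=\int V(g_{u,0})\,e^{-\|g_{u,0}\|_2^2/2}\,\nu(du)>0,\tag{17}$$
and $|\hat g_{u,0}|$ does not depend on $\theta$.

We now define linear forms on admissible polynomials:
$$\Lambda_*(\theta)Q=\mathbf E_QY(0),\qquad\Lambda_k(\theta)Q=\sum_{a,\alpha}\frac{\partial C_k}{\partial J_{a,\alpha}}(\theta;J(Y))\;\delta_QJ_{a,\alpha}.$$
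By (11), they are continuous in $\theta$ and real analytic on finite-dimensional affine subspaces of $\Theta$.

**Proposition 3.4** *Let $X,X'\in\mathcal W$ satisfy (4). Then $\sigma=\sigma'$. Suppose that $w\ge1$ is an integer, that $Q_v=Q'_v$ for all integers $v<w$, and that $Q=Q_w-Q'_w$ is admissible. Then $\Lambda_*Q=0$ and $\Lambda_kQ=0$ for all $k$.*

*Proof:* The claims on $\sigma$ and $\Lambda_*$ follow from (8) and (14).

By (8), the cumulants of $Y_N$ and $Y_N'$ converge uniformly to those of $Y$. Their difference is
$$N^{-w}\delta_Q\mathrm{Cum}+O(N^{-w-1}),$$
uniformly in the times. These cumulants decay rapidly, uniformly in $N$, and so does $\delta_Q\mathrm{Cum}$.

Integrate against $t^\alpha$ over $|t|\le N^\eta$, with $\eta>0$ small. The complement contributes $O(N^{-\infty})$. Each $J_{a,\alpha}$ thus satisfies
$$J(Y_N),\,J(Y'_N)\to J(Y),\qquad N^w\big(J(Y_N)-J(Y'_N)\big)\to\delta_QJ.$$
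In particular, $J_0(Y_N)$ and $J_0(Y_N')$ are positive for large $N$. For each large dyadic $N$, (4), (14) and (15) then give $C_k(\theta;J(Y_N))=C_k(\theta;J(Y'_N))$. The mean value theorem yields $\Lambda_kQ=0$. $\square$

## 4 Injectivity for Generic Phases

This section proves that the equations of Proposition 3.4 detect every possible discrepancy. Fix positive non-integer weights $w_1,w_2$, and put $w=w_1+w_2$. Consider the complex algebraic cone
$$\mathcal C=\{V+W_1\otimes W_2\}\ \subset\ \mathcal E=\mathcal V_w\oplus(\mathcal V_{w_1}\otimes\mathcal V_{w_2}).$$
The forms $\Lambda$ act on $\mathcal E$ by reading $W_1\otimes W_2$ as the product $W_1W_2$.

**Proposition 4.1** *For $\theta$ in a generic set, the only element of $\mathcal C$ annihilated by $\Lambda_*(\theta)$ and all the $\Lambda_k(\theta)$ is zero.*

### 4.1 Oscillating Phases

We test these equations on phases $\theta_T(\omega)=\Phi(\omega,T\omega)$ with $T\to\infty$. The function $\Phi$ is real and smooth, with bounded derivatives. It is $2\pi$-periodic in its second variable, and $\Phi(-\omega,-x)=-\Phi(\omega,x)$. We also require that
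$$e^{i\Phi(\omega,x)}=\sum_{p\in\mathbb Z}\Gamma_p(\omega)e^{ipx},\qquad\sup_\omega|\Gamma_p(\omega)|\le Ce^{-c|p|}.$$
The wavelet is then a sum of echoes spaced by $T$. Although $\theta_T$ need not belong to $\Theta$, the integrals (11) define $\Lambda(\theta_T)$. By dominated convergence, it is the limit of $\Lambda(\theta)$ along smooth even cutoffs of $\theta_T$.

We say that $Q$ has *order at least $r$* if, in each component, $q$ is divisible on $H$ by $\omega(B)^r$ for every $B$. For such a $Q$ and $\ell\in\mathbb Z$, define
$$D_\ell^r(Q)=\sum_{\text{components}}\sum_B\int_{H_B}\partial_B^rq\;U_B\prod_{\text{factors }I}\Big(\sum_{p\in\mathbb Z}\prod_{i\in I}\Gamma_{p+\ell\mathbf 1_B(i)}(\omega_i)\Big)\,d\omega.\tag{18}$$
We say that $B$ *splits* $I$ if $B\cap I$ is neither empty nor equal to $I$. Every $B$ splits some factor, so $D^r_\ell(Q)$ decays exponentially in $\ell$.

**Lemma 4.2** *If $Q$ has order at least $r$, then $\delta_QJ_{a,\alpha}=O(1+T^{|\alpha|-r})$ for the phase $\theta_T$. For $k>r$,*
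$$\lim_{T\to\infty}T^{r-k}\,\delta_QJ_k=2\pi(-i)^k\binom kr\sum_\ell(i\ell)^{k-r}D^r_\ell(Q).\tag{19}$$

*Proof:* The terms of the first kind in (11) are bounded. In those of the second kind, at least $r$ derivatives must fall on $q$. Each remaining derivative costs at most a factor $CT$. This proves the bound.

In (12), the leading term has $r$ derivatives on $q$ and $k-r$ on the fast variables $T\omega_i$. For each $B$, it is $2\pi(-i)^k\binom krT^{k-r}$ times
$$\sum_{\mathbf p\in\mathbb Z^n}(i\,\mathbf p\cdot v)^{k-r}\int_{H_B}\partial_B^rq\;U_B\prod_i\Gamma_{p_i}(\omega_i)\,e^{iT\mathbf p\cdot\omega}\,d\omega .$$
By the Riemann–Lebesgue lemma, only the vectors $\mathbf p$ orthogonal to $H_B$ survive. They are uniquely of the form $\mathbf p=\ell\mathbf 1_B+\sum_Ip_I\mathbf 1_I$ with integer coefficients, and then $\mathbf p\cdot v=\ell$. This gives (19). $\square$

Write
$$\mathcal V_w=\mathcal V^*\oplus\mathcal V^0\oplus\dots\oplus\mathcal V^{w-1}.$$
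Here $\mathcal V^*$ is the quadratic part, of dimension at most one. Within the part of degrees at least four, $\mathcal V^r$ is a complement of the elements of order at least $r+1$ in those of order at least $r$. This exhausts $\mathcal V_w$, because $\deg q\le w-1$ when $n\ge4$. The following lemma is proved in Appendix B.

**Lemma 4.3** *One can choose $\Phi$ with the following property. Suppose that $Q\in\mathcal V^r$ with $1\le r<w$, or that $r=0$ and $Q=V+W_1\otimes W_2$ with $V\in\mathcal V^0$. If $D_\ell^r(Q)=0$ for all $\ell\ne0$, then $Q=0$.*

*Proof of Proposition 4.1:* Choose this $\Phi$. Decompose $Q\in\mathcal E$ as $Q^*+\sum_rQ^r$, with the tensor part included in $Q^0$. The map
$$R_TQ=T^wQ^*+\sum_{r<w}T^rQ^r$$
is invertible and preserves $\mathcal C$. Define the real analytic function
$$f_Q(x)=\sum_{r<w}\frac{x^r}{r!}f_r(x),\qquad f_r(x)=\sum_\ell D^r_\ell(Q^r)\,e^{i\ell x}.$$

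For $Q^*$ there is no set $B$, so all its variations are bounded in $T$. By (16) and Lemma 4.2, for even $k>w$,
$$T^{-w}\Lambda_*(\theta_T)R_TQ\to\Lambda_*Q^*,\qquad T^{-k}\Lambda_k(\theta_T)R_TQ\to c_k'\,f_Q^{(k)}(0),\tag{20}$$
with $c_k'\ne0$. The integrals of degree at most $k-1$ in (16) contribute only $O(1/T)$.

Suppose that $Q\in\mathcal C$ annihilates all these limits. Then $Q^*=0$ by (17). For odd $k$, each $\delta_{Q^r}J_k$ vanishes, because the variation of the covariance is even in time. Hence (19) gives $f_Q^{(k)}(0)=0$ for odd $k>w$ as well.

It follows that $f_Q$ is a polynomial. For fixed $x$, the polynomials $f_Q(y)$ and $\sum_ry^rf_r(x)/r!$ agree at all $y\in x+2\pi\mathbb Z$, so they are equal. Each $f_r$ is therefore constant, and Lemma 4.3 gives $Q=0$.

Since $\mathcal E$ has finite dimension, finitely many of the limits (20) have the same common kernel as all of them. The unit sphere of $\mathcal C$ is compact. For large $T$, the corresponding finite matrix $\Lambda(\theta_T)$ thus annihilates no nonzero element of $\mathcal C$.

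By the main theorem of elimination theory [15], the matrices whose kernel meets a given complex projective variety form an algebraic set. Some polynomial in the matrix entries therefore vanishes on that set, but not at $\Lambda(\theta_T)$. Compose it with $\theta\mapsto\Lambda(\theta)$ to obtain a function $\Delta$ on $\Theta$. This function is nonzero at a wide cutoff of $\theta_T$, and the proposition holds on $\{\Delta\ne0\}$. $\square$

### 4.2 From Scattering to the Law

*Proof of Theorem 2.3:* Let $\mathcal G$ be the intersection of the sets of Proposition 4.1 over all $(w_1,w_2)$. By Proposition 3.4, $\sigma=\sigma'$.

(i) Split the series $\sum_wN^{-w}V_w$ of (7) as $K_e+K_o$, according to integer and non-integer weights. The part of its exponential with integer weights is $e^{K_e}\cosh K_o$. The difference between these parts for $X$ and $X'$ is
$$(e^{K_e}-e^{K_e'})\cosh K_o+2e^{K_e'}\sinh\frac{K_o-K_o'}2\,\sinh\frac{K_o+K_o'}2.\tag{21}$$
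Let $\mathrm{val}$ denote the lowest weight in a series, with $\mathrm{val}\,0=\infty$. Put
$$w=\min\big\{\mathrm{val}(K_e-K_e'),\ \mathrm{val}(K_o-K_o')+\mathrm{val}(K_o+K_o')\big\}.$$

Suppose that $w<\infty$. Then (21) has no term of weight below $w$, and its coefficient of weight $w$ is $V+\frac12W_1W_2$. Here $V$ is the coefficient of weight $w$ in $K_e-K_e'$. The $W_i$ are the leading coefficients of $K_o\mp K_o'$ if their weights add up to $w$, and are zero otherwise.

The element $V+\frac12W_1\otimes W_2$ of the cone is nonzero. By Proposition 3.4, it is annihilated by all the forms $\Lambda$. This contradicts Proposition 4.1.

Hence $K_e=K_e'$ and $K_o=\pm K_o'$. Changing the sign of $X'$ changes only the sign of $K_o'$. Separating degrees and weights proves (i).

(ii) Fix $g_1,\dots,g_n\in C_c^\infty$. Let $h(t)$ be the difference between
$$\mathrm{Cum}\big(X(g_1),X(g_2(\cdot-t_2)),\dots,X(g_n(\cdot-t_n))\big)$$
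and the same cumulant for $X'$. By (1), $|h(t)|\le Ce^{-2\gamma_1(|t|)}$, where $\gamma_1(t)=c\gamma(ct)$ for some $c>0$. By (2) and (i), all derivatives of $\hat h$ vanish at the origin.

Along any line through the origin, the $k$-th derivative of $\hat h$ is bounded by $CM_k$, with the log-convex sequence
$$M_k=\sup_{t\ge1}t^ke^{-\gamma_1(t)}.$$
For $\tau\ge1$, let $k$ be the integer part of a slope of the convex function $\gamma_1(e^s)$ at $s=\log\tau$. Convexity gives $M_k\le\tau^{k+1}e^{-\gamma_1(\tau)}$. It follows from (5) that
$$\int_1^\infty\log\Big(\sup_k\frac{\tau^k}{M_k}\Big)\frac{d\tau}{\tau^2}=\infty .$$
By the Denjoy–Carleman theorem [17, Theorem 19.11], a function with such derivative bounds is zero if all its derivatives vanish at one point. Hence $h=0$.

All cumulants, and therefore all moments, agree. Under moment determinacy, $X(g)$ and $X'(g)$ have the same law for every $g$. The Cramér–Wold theorem finishes the proof. $\square$

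## 5 Applications

### 5.1 Multifractal Cascades

Let $dM$ be a non-deterministic log-infinitely divisible multifractal random measure [1], with mean $dt$, a finite integral scale, and scaling law $\mathbf E\,M([0,t])^q\propto t^{\zeta(q)}$. The exponents $\zeta(q)$ describe scales below the integral scale. They can nevertheless be determined from scales above it.

**Corollary 5.1** *Suppose that $\lim_{q\to\infty}\zeta(q)/q>0$. Let $\theta\in\mathcal G$, and let $\gamma$ satisfy (5). Any $X'\in\mathcal W_\gamma$ with the same first and second order scattering coefficients as $dM$ at all large scales has the law of $\pm(dM-dt)$. In particular, among such cascades these coefficients determine $\zeta(q)$ for every $q>0$.*

*Proof:* The measure $dM$ has a finite range of dependence, and its covariance density is nonnegative and nonzero [1].

Since $\zeta$ is concave with $\zeta(1)=1$, the hypothesis gives $\zeta(q)>1$ for all $q>1$. Barral and Jin [2, Theorems 1.2 and 1.3] prove that the mass $Z$ of an interval of one integral scale then has all its moments, with
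$$\lim_{q\to\infty}\frac{\log\mathbf EZ^q}{q\log q}=1-\lim_{q\to\infty}\frac{\zeta(q)}q<1 .$$
So $dM-dt$ belongs to $\mathcal W_\gamma$ and has exponential moments. Theorem 2.3 applies. $\square$

### 5.2 Sharpness of the Dependence Condition

*Proof of Theorem 2.4:* Let $\hat\psi$ be supported in $\{a\le|\omega|\le b\}$, with $a>0$. Since $\gamma$ is nondecreasing and $\int_1^\infty\gamma(t)t^{-2}dt<\infty$, there is a nonzero function $f_0$ with spectrum in $[-\frac12,\frac12]$ and $|f_0(t)|\le e^{-\gamma(|t|)}$ [10, Chapter IV.D]. Put
$$f=|f_0|^2,\qquad h(t)=f(t)(\cos\lambda t+\cos2\lambda t),\qquad\lambda>\max(4,1+b/a).$$
Let $\Pi$ be a compensated Poisson noise of unit intensity, and set $X_\pm=\Pi\star(f\pm h)$. These processes have exponential moments, and $\sigma=\int f>0$. Truncating the kernels to $[-m/2,m/2]$ shows that $X_\pm\in\mathcal W_\gamma$.

The support of $\hat\varphi_j$ meets at most one of the supports of $\hat f$ and $\hat h$. Hence $|X_+\star\varphi_j|=|X_-\star\varphi_j|$ for every $j$, and all scattering coefficients agree.

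Two fixed filters extract $\Pi\star f$ and $\pm\Pi\star h$ from $X_\pm$. The joint cumulant of the first with three copies of the second is
$$\pm\int fh^3=\pm\frac34\int f^4\neq0 .$$
The fourth order cumulants thus differ, and no global change of sign can reconcile them. $\square$

## A Proof of Lemma 3.1

Put $\epsilon=1/100$. Each derivative of $g$ is $O(N^{A'})$ in $L^1$ and in $L^\infty$. In both norms, it is $O(N^{-\infty})$ outside the $N^\epsilon$-neighborhood of $\{t_1,\dots,t_a\}$.

**Reduction to bounded variables.** Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\geq0$ and $\sum_k\chi(\cdot-k)=1$. Put $m=\lceil N^\epsilon\rceil$ and $g_N=\sigma^{-1}N^{-1/2}g(\cdot/N)$. Let $z_k$ be the variable
$$X^m\big(\chi(\cdot-k)g_N\big)\,\mathbf 1\{[X^m(\cdot+k)]\le N^\epsilon\},$$
minus its mean. For $\mathcal K\subset\mathbb Z$, let $h_{\mathcal K}=g\sum_{k\in\mathcal K}\chi(N\cdot-k)$.

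The sum $\sum_k\|\chi(\cdot-k)g_N\|_{C^{r_0}}$ is polynomially bounded in $N$. Definition 2.1 and Markov's inequality therefore give, in every $L^p$,
$$\sum_{k\in\mathcal K}z_k=X_N(h_{\mathcal K})+O(N^{-\infty}).\tag{22}$$
Sums of the $z_k$ over consecutive blocks of $m+2$ indices form a $1$-dependent sequence $(\eta_b)$.

**A recursion.** We use a factorization of the type introduced by Heinrich [7]. Let $y_1,y_2,\dots$ be bounded and $1$-dependent. Put $Z_b=\mathbf E\prod_{i\le b}(1+y_i)$, with $Z_0=Z_{-1}=1$. Expanding from the last factor gives
$$Z_b=Z_{b-1}+\sum_{l=1}^b\mathbf E(y_b\cdots y_{b-l+1})\,Z_{b-l-1}.$$
If $\|y_i\|_\infty\le1/8$ for $i<b$, induction gives $|Z_{b-l-1}|\le2^l|Z_{b-1}|$, and hence
$$|Z_b/Z_{b-1}-1|\le3\|y_b\|_\infty.\tag{23}$$
No smallness of the last variable is required.

Suppose that $\sup_b\|\eta_b\|_\infty\le\alpha$ and $\sum_b\|\eta_b\|_\infty\le L$. Apply (23) to $y_b=e^{z\eta_b}-1$ for $|z|\le1/(10\alpha)$. The function $\log\mathbf E\exp(z\sum_b\eta_b)$ is analytic on this disc and bounded by $CL/\alpha$. Cauchy's estimate gives
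$$\frac1{n!}\Big|\mathrm{Cum}_n\Big(\sum_b\eta_b\Big)\Big|\le CL(10\alpha)^{n-1}.\tag{24}$$
These bounds extend to infinite sums by passing to the limit.

**The case $\|g\|_\infty\le N^{1/10}$.** The Landau–Kolmogorov inequality [9] states that
$$\|g^{(i)}\|_\infty\le C\|g\|_\infty^{1-i/s}\|g^{(s)}\|_\infty^{i/s},$$
on the line or on a half-line. Taking $s$ large gives $\|g^{(i)}\|_\infty=O(N^{1/10+\epsilon})$ for each $i$. Thus every Sobolev norm of $g$ is $O(N^{1/8})$, and we can take
$$\alpha=CN^{-2/5+3\epsilon},\qquad L=CN^{3/5+3\epsilon}.\tag{25}$$

By (24), the cumulant series of $\log\mathbf E\exp(i\sum_kz_k)$ can be truncated at a fixed order, with error $O(N^{-A})$. By (22), the remaining cumulants are those of $X_N(g)$, up to $O(N^{-\infty})$.

Expand them by (6). A term of degree $n$ and weight $w>0$, or a Taylor remainder of that weight, is $O(N^{-w}\|g\|_{H^s}^n)$ for some $s$. This is $O(N^{-w/4})$, because $n\le2w+2\le6w$. Exponentiation proves the lemma for every $w_0\ge4A$.

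**The case $\|g\|_\infty>N^{1/10}$.** Let $s_*$ be the largest point at which $|g|=N^{1/10}$. The derivative bounds of the first case hold on $[s_*,\infty)$. Hence $|g|\ge N^{1/10}/2$ on an interval of length $cN^{-\epsilon}$ starting at $s_*$.

Take $\mathcal K=\{k\ge Ns_*+1\}$ and $h=h_{\mathcal K}$. Then
$$\|g\|_2^2\geq\|h\|_2^2\ge cN^{1/5-\epsilon},\qquad N^{-i}\|h^{(i)}\|_2=o(1)\quad(i\ge1).$$
The last bound holds because the cutoff varies only on an interval of length $O(1/N)$. Since $P_2$ is even, (6) gives $\mathrm{Var}\,X_N(h)=\|h\|_2^2+o(1)$.

The blocks of $\mathcal K$ satisfy (25). By (24), their cumulants of order at least three contribute $O(L\alpha^2)=o(1)$. Consequently
$$\Big|\mathbf E\exp\Big(i\sum_{k\in\mathcal K}z_k\Big)\Big|\le Ce^{-cN^{1/5-\epsilon}}.$$

Order these blocks from right to left, and append $\sum_{k\notin\mathcal K}z_k$ as one last variable. The sequence is still $1$-dependent. By (23), adding this variable multiplies the bound by at most $7$. So $\mathbf Ee^{iX_N(g)}=O(N^{-\infty})$.

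The expansion in the lemma is also $O(N^{-\infty})$, because of its factor $e^{-\|g\|_2^2/2}$. $\square$

## B Proof of Lemma 4.3

We first show that pairs of arbitrary echoes detect $Q$. We then combine finitely many pairs, and finally make the resulting filter all-pass.

**Nonvanishing of the kernels.** For even $n$, formula (10) with $\theta=0$ gives
$$\rho_n(\omega)=-i^n\int\prod_i\hat g_{u,0}(\omega_i)\,e^{-\|g_{u,0}\|_2^2/2}\,\nu(du).$$
Call a point *paired* if its coordinates can be grouped into pairs $(\eta,-\eta)$ with $\eta\in\Omega$. At such a point, the product is a product of terms $|\hat g_{u,0}(\eta)|^2$, which are positive for almost every $u$. Thus $\rho_n$ does not vanish near paired points.

**Two echoes.** For $f,f'\in C_c^\infty(\mathbb R)$, define
$$\beta^r(Q;f,f')=\sum_{\text{components}}\ \sum_{B\text{ splitting every factor}}\int_{H_B}\partial_B^rq\;U_B\prod_{i\in B}f(\omega_i)\prod_{i\notin B}f'(\omega_i)\,d\omega .$$
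Call $f$ Hermitian if $f(-\omega)=\overline{f(\omega)}$. Let $Q$ be as in the lemma. We claim that $Q=0$ if $\beta^r(Q;f,f')$ vanishes for all Hermitian $f,f'$ of sufficiently small supremum norm.

The vanishing is a polynomial identity. It extends to all complex $f,f'$, and holds separately in each bidegree $(n',n'')$. Relabel the variables so that $B=\{1,\dots,n'\}$, and symmetrize within $B$ and within $B^c$. By polarization, the resulting measure on $H_{n'}\times H_{n''}$ is zero.

The local part of $Q$ contributes the density $\binom{n'+n''}{n'}U_B\,\partial_B^rq$. The tensor part is carried by proper subspaces. The two contributions therefore vanish separately.

Since $U_B\ne0$ near a paired point, the polynomial $\partial_B^rq$ vanishes on $H_B$. This holds for every local component and every $B$. So the local part has order at least $r+1$, and is zero by the definition of $\mathcal V^r$.

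Suppose now that $r=0$ and $W_1,W_2\ne0$. Let $n_1\le n_2$ be their highest degrees, with polynomials $q_1,q_2$. In bidegree $(2,n_1+n_2-2)$, only this pair of terms contributes. Consider the subspace
$$E=\{(x,y)\in H_{n_1}\times H_{n_2}:\ x_1+y_1=0\},$$
where $B$ indexes $x_1$ and $y_1$. Its annihilator is spanned by $\mathbf 1_B$ and the indicators of the two factors. The only indicators of odd sets in this span are those of the factors. Other splittings of the variables therefore give different subspaces, which meet $E$ in null sets.

The density on $E$ is thus a positive multiple of $U_B$ times
$$q_1(x)q_2(y)\quad\text{if }n_1<n_2,\qquad\quad q_1(x)q_2(y)+q_2(x)q_1(y)\quad\text{if }n_1=n_2.\tag{26}$$
Using (3), take $x=(\omega_0,\omega_0,-2\omega_0)$ and $y=-x$, and complete both with pairs $(\omega_0,-\omega_0)$. This point lies in $E$, and its coordinates in $B$ and in $B^c$ are paired. Hence $U_B\ne0$ near it, and (26) vanishes identically on $E$.

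If $n_1<n_2$, this is impossible, because $E$ projects onto both factors. If $n_1=n_2$, the rational function $R=q_1/q_2$ satisfies $R(x)=-R(y)$ whenever $x_1=-y_1$. It therefore depends only on $x_1$. By symmetry it also depends only on $x_2$. These are independent coordinates, since $n_1\ge3$. So $R$ is constant, and $R=-R$ forces $q_1=0$. This contradiction proves the claim.

**Finitely many echoes.** Let $d=\dim\mathcal E$. By linear algebra, we can choose at most $d$ Hermitian pairs $(f,f')$, bounded by $1/(8d)$, whose forms $\beta^r(\cdot\,;f,f')$ already detect every nonzero $Q$ of the lemma.

List all these functions and their negatives. Assign them to distinct powers of two, and call $\mu_p$ the function assigned to $p$. Put $\mu_p=0$ for all other integers. Then
$$\mu(\omega,x)=\sum_p\mu_p(\omega)e^{ipx}$$
satisfies $|\mu|\le1/2$ and $\mu(-\omega,-x)=\overline{\mu(\omega,x)}$.

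Replace $\Gamma_p$ by $\mu_p$ in (18). Take $\ell=p-p'$, where $(\mu_p,\mu_{p'})=(f,f')$ is a chosen pair. A factor that $B$ does not split has odd size, so its sum cancels between each function and its negative. In a factor that $B$ splits, only the pair $(p,p')$ contributes, because nonzero differences of powers of two are distinct. Hence (18) becomes $\beta^r(Q;f,f')$.

**An all-pass filter.** Put $z=e^{i\lambda\sin x}$ and
$$e^{i\Phi}=\frac{\mu+z}{1+\bar\mu z},\qquad\Phi=\lambda\sin x+2\arg(1+\mu\bar z).$$
This $\Phi$ satisfies the requirements of Section 4.1. In particular, $e^{i\Phi}$ is analytic and bounded in a strip around the real $x$ axis, uniformly in $\omega$. Moreover,
$$e^{i\Phi}-\mu=(1-|\mu|^2)\sum_{s\ge1}(-\bar\mu)^{s-1}e^{is\lambda\sin x}.$$
The series converges uniformly. The Fourier coefficients of $e^{is\lambda\sin x}$ are Bessel functions, which are $O(\lambda^{-1/3})$ uniformly in their index [8]. Therefore
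$$\sup_{p,\omega}|\Gamma_p(\omega)-\mu_p(\omega)|\to0\quad\text{as }\lambda\to\infty,\qquad\text{while}\quad\sum_p|\Gamma_p(\omega)|^2=1 .$$

Each factor in (18) has at least three indices. Replace the $\Gamma_p$ by the $\mu_p$ one index at a time. At each step, bound the difference in $\ell^\infty$, two other terms in $\ell^2$, and the remaining terms by one. This shows that $D^r_\ell\to\beta^r(\cdot\,;f,f')$ for each of the finitely many chosen lags.

The elements of norm one considered in the lemma form a compact set, on which the limiting forms have no common zero. The same is then true of the $D_\ell^r$ for large $\lambda$. $\square$
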